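# Proactive Resource Allocation with Finite Scheduler Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that knows the demand and channel statistics of its users can lower its cost by serving requests up to $T$ slots early. Muppirisetty, Tadrous, Eryilmaz and Wymeersch showed that a memoryless look-up table approaches the minimum cost as $T$ grows. We study how far this table can be improved by giving it $M$ memory states. We assume independent slots, finitely many channel states, a smooth strictly convex cost with at least quadratic growth, and a nondegenerate static optimum.

For time-invariant statistics, the excess cost of the table is $(\kappa+o(1))/T$, and no scheduler with $o(\sqrt T)$ states improves the constant $\kappa$. For cyclo-stationary statistics, an excess of $o(1/T)$ is attainable exactly when $M/T^{\nu/2}\to\infty$, where $\nu$ is the dimension spanned by the fluctuations of the optimal service levels. Past this threshold, the answer depends on arithmetic. If the fluctuations generate a badly approximable group of rank $r$ and the probabilities are rational, the optimal excess has order

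$$\frac1{T^2}+\frac1T\min\Big\{1,\big(T/M^{2/\nu}\big)^{r/(2r-\nu)}\Big\}.$$

## I. Introduction

Predictable demands and channels let a network move traffic to slots in which it is cheap to carry. Proactive allocation under predictable demand was developed in [2], [3]. Muppirisetty et al. [1] added cyclo-stationary channel statistics. They derived a bound on the cost and a policy that attains it as the service window $T$ tends to infinity. Their policy is a table indexed by the current requests, channels and phase, and they measure its complexity by the length of that table. It keeps no record of earlier transmissions. This leaves open how much is lost by forgetting, and how much memory is needed to recover the loss.

When the scheduler observes its buffer exactly, the relation between buffer size and convex cost follows the square-root law of Berry and Gallager [4], extended to several users by Neely [5]. These works place no limit on scheduler memory. Such limits have been studied for load balancing [6], for scheduling with noisy queue information [7], and for general partially observed control [8]. In statistical inference they go back to Hellman and Cover [9] and are surveyed in [10]. Technically closest are the bounds of Braverman, Garg and Zamir [11] on the number of states needed to detect the bias of a coin. Zhang and Alanwar [12] recently found a rank-dependent memory exponent for sampling under an exact conservation constraint. In proactive service, the window averages out small bookkeeping errors, so the required memory depends jointly on the window and the target cost. To our knowledge, this tradeoff has not been determined before.

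Under the assumptions of Section II, our contributions are the following.

- For time-invariant statistics, the policy of [1] is optimal, including its leading constant, among all schedulers with $o(\sqrt T)$ states.
- For cyclo-stationary statistics, we prove lower bounds for every memory size. They allow correlated users, nonseparable costs, randomization and a free clock.
- We construct a stationary policy that matches these bounds up to constants when the probabilities are rational and the service levels are badly approximable.
- We show that the exponents depend on the arithmetic of the channel gains. In a single-user example with the quartic cost of [1], reaching excess $O(T^{-2})$ takes $\Theta(T)$ states for gains $\{1,8\}$ and $\Theta(T^{4/3})$ states for gains $\{1,2,4\}$.

Section II gives the model, and Section III defines the arithmetic parameters. Section IV states the bounds and the policy. Section V works out examples, and Section VI concludes. Proofs are in the appendices.

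*Notation.* We write $|\cdot|$ for the Euclidean norm and $\overline{\mathbb E}f_t=\limsup_{\ell\to\infty}\ell^{-1}\sum_{t<\ell}\mathbb Ef_t$. The constants $c,K$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the instance, including the number of users and the period. They never depend on $T$, $M$ or the scheduler. Throughout, $T$ exceeds an instance-dependent constant.

## II. System Model

### A. Demand and channel statistics

There are $N$ users. The input in slot $t\ge0$ is $\omega_t=(d_t,g_t)$, where $d_t\in\{0,1\}^N$ lists the requests and $g_t$ the channel gains. Inputs are independent across slots. The law $P_s$ of $\omega_t$ has finite support and depends only on the phase $s=s_t=t\bmod Q$. Any correlation within a slot is allowed. We assume $0<P_s(d_n=1)<1$ and consider only inputs of positive probability. Put $D_t=\operatorname{diag}(d_t)$.

### B. Cost function

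Each request needs $S$ units of service. After seeing $\omega_t$, the scheduler sends $u_t(\tau)\in\mathbb R_+^N$ toward the possible requests of slot $t+\tau$, for $1\le\tau\le T$. With $u_t=0$ for $t<0$, define

$$U_t=\sum_{\tau=1}^Tu_t(\tau),\qquad x_t=\sum_{\tau=1}^Tu_{t-\tau}(\tau),\qquad L_t=D_t(S\mathbf 1-x_t)+U_t .$$

Feasibility requires $x_t\le S\mathbf 1$. The cost of a policy is $\overline{\mathbb E}\,C(L_t;g_t)$. Each $C(\cdot;g)$ is increasing, strictly convex and twice continuously differentiable on $\mathbb R_+^N$.

The benchmark is the static program

$$\underline c=\min\ \frac1Q\sum_s\mathbb E_s\,C\big(D(S\mathbf 1-x(s))+U(s,\omega);g\big)\tag{1}$$

subject to $U\ge0$, $0\le x\le S\mathbf 1$ and $\sum_s\mathbb E_sU(s,\omega)=\sum_sx(s)$.

Fix an optimal solution $(U^*,x^*)$, with loads $L^*$. Write $U_t^*,x_t^*,L_t^*$ for their values in slot $t$, and put $\bar x=Q^{-1}\sum_sx^*(s)$. **All results assume the following.**

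- **(A1)** $\liminf_{|L|\to\infty}C(L;g)/|L|^2>0$, and $\nabla^2C$ is positive definite at every optimal load.
- **(A2)** For every user, $\bar x_n>0$ and $\tilde\mu_n(\omega,s,s'):=U_n^*(s,\omega)\,x_n^*(s')/\bar x_n<S$ for all $\omega,s,s'$.
- **(A3)** $U^*(s,\cdot)$ is nonconstant for some phase $s$.

Every feasible point of the program in [1, Thm. 4] gives a feasible point of (1) with the same cost. Conversely, by (A2), $\tilde\mu$ is feasible in that program and has cost $\underline c$. Thus $\underline c$ is the bound of [1]. When $Q$ divides $T$, the policy of [1] built from this solution is

$$u_t(\tau)=\tilde\mu(\omega_t,s_t,s_{t+\tau})/T.\tag{2}$$

The *excess* of a policy is its cost minus $\underline c$.

### C. Scheduler memory

**Definition 1.** An *$M$-state scheduler* has a state $m_t\in\{1,\dots,M\}$, with $m_0$ fixed. It computes $(u_t,m_{t+1})$ from $t$, $m_t$, $\omega_t$ and a fresh independent random seed. It is *stationary* if this rule depends on $t$ only through $s_t$. We write $\Delta(T,M)$ for the infimum of the excess over feasible stationary $M$-state schedulers.

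Policy (2) has $M=1$, and $M$ states multiply the number of table rows by $M$. As in (2), the scheduler does not read the users' caches. All its knowledge of the past is in $m_t$.

## III. Arithmetic of the Service Levels

Let $\xi_t=U_t^*-\mathbb EU_t^*$. Let $\Gamma\subset\mathbb R^N$ be the additive group generated by the differences $U^*(s,\omega)-U^*(s,\omega')$, and let $V$ be its real span. Then $\xi_t\in V$. Define

$$\nu=\dim V,\qquad r=\operatorname{rank}\Gamma .$$

By (A3), $1\le\nu\le r$. For example, service levels $0,1,\sqrt2$ give $\nu=1$ and $r=2$.

Identify $V$ isometrically with $\mathbb R^\nu$. Let $A$ be a $\nu\times r$ matrix whose columns form a $\mathbb Z$-basis of $\Gamma$.

**Definition 2.** The instance has *type $\gamma\ge0$* if, for some $c>0$,

$$|Az|\ge c|z|^{-\gamma}\quad\text{for all nonzero }z\in\mathbb Z^r.$$

It is *badly approximable* if it has type $\gamma_0=r/\nu-1$.

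The definition does not depend on the basis. By pigeonhole, no type below $\gamma_0$ is possible. By the Borel–Cantelli lemma, almost every matrix $A$ has every type above $\gamma_0$. Constants in statements involving a type may depend on $\gamma$.

## IV. Proactive Service with Finite Memory

### A. Time-invariant channel statistics

For $Q=1$, define

$$\Sigma=\operatorname{Cov}(U_t^*),\qquad \bar H=\mathbb E\big[D_t\nabla^2C(L_t^*;g_t)D_t\big],\qquad \kappa=\tfrac12\operatorname{tr}(\bar H\Sigma)>0.$$

**Theorem 3.** *Let $Q=1$ and $M=o(\sqrt T)$. Every $M$-state scheduler, stationary or not, has excess at least $(\kappa-o(1))/T$. Policy (2) has excess $(\kappa+o(1))/T$.*

*Proof:* See Appendix B. ∎

*Remark.* A table with any fixed number of states, or even $T^{0.49}$ states, therefore gains nothing to first order over the table of [1].

### B. Time-varying channel statistics

Now let $Q\ge1$ be arbitrary, and put

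$$G_\theta(T,M)=\frac1{T^2}+\frac1T\min\Big\{1,\big(T/M^{2/\nu}\big)^{\theta}\Big\}.$$

**Theorem 4.** *Every $M$-state scheduler, stationary or not, has excess $\gtrsim G_1(T,M)$. If the instance has type $\gamma$, the excess is $\gtrsim G_\theta(T,M)$ with*

$$\theta=\frac{1+\gamma}{1+\gamma+\gamma_0}.$$

*Proof:* See Appendix C. ∎

*Remark.* To reach excess $\varepsilon\ll1/T$, the scheduler must follow the random walk $\sum_t\xi_t$ over a range of order $\varepsilon^{-1/2}$. The window forgives a tracking error of order $\delta=\sqrt{T\varepsilon}$ per slot. The arithmetic of $\Gamma$ decides how many states per unit volume this accuracy requires.

Our policy tracks the walk with a counter. A *$(q,\delta)$-quantizer* consists of a positive integer $q$, a linear map $B:\mathbb R^\nu\to V$ with $\|B\|\le2$, and vectors $\zeta_t\in q^{-1}\mathbb Z^\nu$. Each $\zeta_t$ is computed from $(s_t,\omega_t)$ and fresh randomness, and

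$$\mathbb E\zeta_t=0,\qquad |\zeta_t|+1\le K_0,\qquad |B\zeta_t-\xi_t|\lesssim\delta,\tag{3}$$

where $K_0$ is an instance constant. Let $[\,\cdot\,]_q$ denote unbiased random rounding to the adjacent points of $q^{-1}\mathbb Z$.

**Definition 5 (Sliding policy).** Fix a quantizer and an integer $W\ge200K_0$. Put $\Psi(\rho)=-\log(W^2-\rho^2)$. The state is a counter $\rho_t\in q^{-1}\mathbb Z^\nu$, with $\rho_0=0$, updated coordinatewise by

$$\rho_{t+1}=\rho_t+\zeta_t-\big[400K_0^2\,\Psi'(\rho_t)\big]_q.\tag{4}$$

Let $T_1=Q\lfloor T/(8Q)\rfloor$ and $\Lambda(v)=(1-|v|/T_1)^+/T_1$. Let $o_t=\sum_{j<t}(\mathbb EU_j^*-\bar x)$, which depends only on $s_t$. The controls are

$$u_{n,t}(\tau)=\tilde\mu_n(\omega_t,s_t,s_{t+\tau})\,\Lambda(\tau-\hat\tau_{n,t}),\qquad \hat\tau_{n,t}=\frac T2+\frac{(B\rho_t+o_t)_n}{\bar x_n}.\tag{5}$$

In each slot this policy sends the same total as (2). When the counter reports a surplus, it directs that service further into the future.

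**Theorem 6.** *We have $\Delta(T,M)\lesssim G_{1/2}(T,M)$. If the instance has type $\gamma$ and all probabilities $P_s(\omega)$ are rational, then $\Delta(T,M)\lesssim G_\theta(T,M)$ with*

$$\theta=\frac{1+\gamma}{1+2\gamma}.$$

*Proof:* See Appendix D. ∎

Theorems 4 and 6 immediately give the following.

**Corollary 7.**

1. *$\Delta(T,M)=o(1/T)$ if and only if $M/T^{\nu/2}\to\infty$.*
2. *For a badly approximable instance with rational probabilities,*
$$\Delta(T,M)\asymp G_{r/(2r-\nu)}(T,M)$$
*uniformly in $M\ge1$. In this case, $\Delta(T,M)=O(T^{-2})$ if and only if $M=\Omega\big(T^{\nu(3r-\nu)/(2r)}\big)$.*

*Remark.* Part 1 shows that the range $M=o(\sqrt T)$ in Theorem 3 is of the right order when $\nu=1$. In part 2, the order $T^{-2}$ cannot be improved even with unlimited memory (Lemma 9).

## V. Examples and Discussion

We use $Q=S=1$ and the cost $\sum_nL_n^4/g_n$ of [1, Sec. V]. Demands and channels are mutually independent. The solutions below can be checked by substitution into the optimality conditions (8).

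### A. Impact of the channel gains

Take one user whose gain is uniform on a finite set. Let the demand probability $\pi>0$ be rational, with $\pi g_{\max}\mathbb E[1/g]<1$. Then $U^*=0$ when $d=1$. When $d=0$,

$$U^*=(1-x^*)\big(\pi\,\mathbb E[1/g]\big)^{1/3}g^{1/3}<1,$$

where $x^*\in(0,1)$ solves $x^*=\mathbb EU^*$. Assumptions (A1)–(A3) hold, $\nu=1$, and $\Gamma$ is a multiple of the group generated by the numbers $g^{1/3}$.

The group $\mathbb Z[2^{1/r}]$ is badly approximable. Indeed, a nonzero element with coefficient vector $z$ has field norm at least 1 in absolute value, and its other $r-1$ conjugates are $O(|z|)$. Corollary 7 gives the following table.

| Gains | Rank | Exponent $\theta$ | States for excess $O(T^{-2})$ |
|---|---|---|---|
| $\{1,8\}$ | 1 | $1$ | $\Theta(T)$ |
| $\{1,2\sqrt2\}$ | 2 | $2/3$ | $\Theta(T^{5/4})$ |
| $\{1,2,4\}$ | 3 | $3/5$ | $\Theta(T^{4/3})$ |
| $\{2^{3i/r}:0\le i<r\}$ | $r$ | $r/(2r-1)$ | $\Theta(T^{3/2-1/(2r)})$ |

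In particular, neither of the general exponents $1$ and $1/2$ in Theorems 4 and 6 can be improved for all instances.

### B. The two-user scenario of [1]

In [1, Sec. V-A], each of two users requests with probability $0.42$. The gain is $0.5$ with probability $0.54$ and is $2$ otherwise. Put $a=(567/2017)^{1/3}$ and $b=4^{1/3}a$. For each user, $x^*\approx0.329$ and

$$\frac{U^*}{1-x^*}=a,\ b,\ 0,\ b-1\quad\text{at}\quad(d,g)=(0,0.5),\ (0,2),\ (1,0.5),\ (1,2).$$

Real cube roots of positive rationals with pairwise irrational ratios are linearly independent over $\mathbb Q$ [16]. This applies to $1,a,b$, so $\nu=2$ and $r=6$.

For real algebraic numbers $1,a,b$ that are linearly independent over $\mathbb Q$, Schmidt's theorem [17] gives $|z_0+z_1a+z_2b|\ge c_\gamma|z|^{-\gamma}$ for every $\gamma>2$ and nonzero integer vector $z$. The instance therefore has every type above $\gamma_0=2$.

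The table of [1] has excess $(\kappa+o(1))/T$ with $\kappa\approx0.248$. Improving its order requires $M/T\to\infty$. Reaching excess $O(T^{-2})$ takes $T^{8/3+o(1)}$ states, or $(8/3+o(1))\log_2T$ bits.

## VI. Conclusions

Under (A1)–(A3), the memoryless table of [1] is order-optimal up to $T^{\nu/2}$ states. For rational probabilities and badly approximable service levels, we determined the rest of the tradeoff up to constants. Its exponent depends on both the real dimension and the integer rank of the service levels. For other instances, our upper and lower exponents may differ. Our policy also uses randomization, and we have not determined the tradeoff for deterministic stationary schedulers.

## Appendix A: Excess Cost and the Backlog Forecast

Consider any feasible causal policy, with excess $\varepsilon$. Let $\mathcal F_t$ be generated by the inputs and seeds of slots before $t$. Then $x_t$ is $\mathcal F_t$-measurable, and $\omega_t$ is independent of $\mathcal F_t$. Put

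$$e_t=U_t-U_t^*,\qquad y_t=x_t-x_t^*,\qquad \phi_t=e_t-y_t .$$

The service sent before slot $t$ for slots $t$ and later is

$$b_t=\sum_{j<t}(U_j-x_j)=\sum_{j=t-T}^{t-1}\ \sum_{\tau=t-j}^Tu_j(\tau)\in[0,ST]^N.\tag{6}$$

Moreover,

$$\sum_{j<t}(\xi_j+\phi_j)=b_t-\sum_{j<t}(\mathbb EU_j^*-x_j^*),\tag{7}$$

and the last sum is deterministic and periodic.

Averaging (A2) over $(s,\omega)$ gives $x_n^*(s')<S$. The optimality conditions of (1) therefore provide $\lambda\in\mathbb R^N$ such that

$$\begin{aligned}\alpha(s,\omega)&:=\nabla C(L^*;g)-\lambda\ge0,&\alpha\cdot U^*&=0,\\ \beta(s)&:=\lambda-\mathbb E_s[D\nabla C(L^*;g)]\ge0,&\beta\cdot x^*&=0.\end{aligned}\tag{8}$$

Each $\lambda_n$ is positive, since it equals $\partial_nC(L^*;g)$ at an input with $U_n^*>0$.

For $L_t^*+l\ge0$, define

$$\mathcal B_t(l)=C(L_t^*+l;g_t)-C(L_t^*;g_t)-\nabla C(L_t^*;g_t)\cdot l.$$

Then $\mathcal B_t(l)\gtrsim|l|^2$. For small and large $l$ this follows from (A1). In between, it follows from strict convexity and compactness.

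**Lemma 8.** *We have*

$$\varepsilon=\overline{\mathbb E}\big[\mathcal B_t(e_t-D_ty_t)+\alpha_t\cdot U_t+\beta_t\cdot x_t\big]\tag{9}$$

*and $\overline{\mathbb E}[|e_t|^2+|y_t|^2]\lesssim\varepsilon$. If $e_t=0$ always, and $x_{n,t}=0$ whenever $x^*_{n,t}=0$, then $\varepsilon\lesssim\overline{\mathbb E}|y_t|^2$.*

*Proof:* Note that $L_t-L_t^*=e_t-D_ty_t$. By (8) and the independence of $y_t$ and $\omega_t$,

$$\mathbb E\big[\nabla C(L_t^*;g_t)\cdot(e_t-D_ty_t)\big]=\lambda\cdot\mathbb E\phi_t+\mathbb E[\alpha_t\cdot U_t+\beta_t\cdot x_t].$$

The partial sums of $\mathbb E\phi_t$ are bounded by (6) and (7). This proves (9). The last claim follows because the linear terms then vanish and $y_t$ is bounded.

All terms in (9) are nonnegative. Fix a user $n$ and a phase $s$.

If $\beta_n(s)>0$, then $x_n^*(s)=0$, so $\beta_nx_{n,t}\ge\beta_ny_{n,t}^2/S$.

If $\beta_n(s)=0$, then (8) gives $\mathbb E_s[d_n\alpha_n]=\lambda_nP_s(d_n=0)>0$. Some input $\omega^\circ$ thus has $d_n=1$, $\alpha_n>0$ and $U_n^*=0$. On the event $\omega_t=\omega^\circ$, the load of user $n$ deviates by $U_{n,t}-y_{n,t}$. Either $U_{n,t}\le|y_{n,t}|/2$, in which case $\mathcal B_t\gtrsim y_{n,t}^2$, or $\alpha_nU_{n,t}\ge\alpha_ny_{n,t}^2/(2S)$. This event is independent of $y_t$.

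Hence $\overline{\mathbb E}|y_t|^2\lesssim\varepsilon$. Finally, $|e_t|\le|L_t-L_t^*|+|y_t|$. ∎

Define the *backlog forecast*

$$h_t=\mathbb E\Big[\sum_{j<t+T}(\xi_j+\phi_j)\,\Big|\,\mathcal F_t\Big].$$

**Lemma 9.** *We have $|h_t|\lesssim T$ and*

$$h_{t+1}-h_t=\xi_t+\eta_t+a_t,\tag{10}$$

*where $\eta_t$ is a martingale difference, $a_t$ is $\mathcal F_t$-measurable, and*

$$\overline{\mathbb E}|\eta_t|^2\lesssim T\varepsilon,\qquad\overline{\mathbb E}|a_t|^2\lesssim\varepsilon.\tag{11}$$

*Every causal policy has $\varepsilon\gtrsim T^{-2}$. For an $M$-state scheduler, $h_t$ is a function of $(t,m_t)$.*

*Proof:* The bound on $h_t$ follows from (6) and (7). Equation (10) holds with

$$a_t=\mathbb E[\phi_{t+T}|\mathcal F_t],\qquad\eta_t=\sum_{j=t}^{t+T}\big(\mathbb E[\phi_j|\mathcal F_{t+1}]-\mathbb E[\phi_j|\mathcal F_t]\big).\tag{12}$$

Apply Cauchy–Schwarz to these $T+1$ terms and sum over $t$. For fixed $j$, the increments are orthogonal, so

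$$\sum_{t<\ell}\mathbb E|\eta_t|^2\le(T+1)\sum_{j<\ell+T}\mathbb E|\phi_j|^2.$$

Lemma 8 and Jensen's inequality now give (11).

The bound $T^{-2}$ is the analogue of the law in [4]. By (10),

$$\mathbb E|h_{t+1}|^2-\mathbb E|h_t|^2\ge\mathbb E|\xi_t+\eta_t|^2-2\mathbb E[|h_t||a_t|].$$

Thus $\overline{\mathbb E}|\xi_t+\eta_t|^2\lesssim T\sqrt\varepsilon$. By (A3), $1\lesssim\overline{\mathbb E}|\xi_t|^2\lesssim T\sqrt\varepsilon+T\varepsilon$, so $\varepsilon\gtrsim T^{-2}$.

By (6), $b_{t+T}$ depends only on $u_t,\dots,u_{t+T-1}$. For an $M$-state scheduler, these controls are functions of $m_t$ and of variables independent of $\mathcal F_t$. The last claim follows from (7). ∎

## Appendix B: Proof of Theorem 3

The next lemma uses a pairwise-distance potential, in the spirit of the weight lemma for branching programs in [13].

**Lemma 10.** *Let $f_t$ be a real function of $(t,m_t)$. Write $f_{t+1}-f_t=I_t+a_t$ with $a_t=\mathbb E[f_{t+1}-f_t|\mathcal F_t]$. With all sums over $i\le t<j$,*

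$$\Big(\sum\mathbb E|I_t|\Big)^3\le2M(j-i)\Big(\mathbb E|f_j|+\sum\mathbb E|a_t|\Big)\sum\mathbb EI_t^2 .$$

*Proof:* Put $p_{t,m}=P(m_t=m)$ and $\sigma_{t,m}=\mathbb E[|I_t|\mid m_t=m]$. Run an independent copy of the system, marked by primes. Given $(m_t,m_t')$, Jensen's inequality shows that the mean of $|f_{t+1}-f'_{t+1}|$ is at least $|f_t-f_t'|-|a_t|-|a_t'|$. When $m_t=m_t'=m$, we have $f_t=f_t'$ and $a_t=a_t'$, and that mean is at least $\sigma_{t,m}$. Telescoping gives

$$\sum_{t,m}p_{t,m}^2\sigma_{t,m}\le2\mathbb E|f_j|+2\sum\mathbb E|a_t|.$$

Also $\sum_{t,m}p_{t,m}\sigma_{t,m}^2\le\sum\mathbb EI_t^2$. Apply Hölder's inequality to $p\sigma=(p^2\sigma)^{1/3}(p\sigma^2)^{1/3}\cdot1$ over the at most $M(j-i)$ pairs $(t,m)$. ∎

For $t\ge T$, put $\Xi_t=\sum_{j=t-T}^{t-1}\xi_j$. It has covariance $T\Sigma$, and $\mathbb E|\Xi_t|^4\lesssim T^2$. Under policy (2), $e_t=0$, $y_t=\Xi_t/T$, and the linear terms of (9) vanish. Taylor expansion gives excess $(\kappa+o(1))/T$.

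For the lower bound, we may assume $\varepsilon\le\kappa/T$. Put $\iota=(M/\sqrt T)^{1/3}=o(1)$. Apply Lemma 10 to each coordinate of $h_t$ on $[0,\ell)$ and let $\ell\to\infty$. By (11),

$$\overline{\mathbb E}|\xi_t+\eta_t|\lesssim\iota.\tag{13}$$

Next fix $t$ and $\omega$. The martingale $f_j=\mathbb E[e_t\mathbf 1_{\{\omega_t=\omega\}}|\mathcal F_j]$, for $t-T\le j\le t$, is a function of $m_j$. Its increments $I_j$ satisfy

$$\mathbb E\big[e_t\mathbf 1_{\{\omega_t=\omega\}}\Xi_t^{\mathsf T}\big]=\sum_{j=t-T}^{t-1}\mathbb E[I_j\xi_j^{\mathsf T}].$$

Lemma 10, applied coordinatewise, gives

$$\big\|\mathbb E\big[e_t\mathbf 1_{\{\omega_t=\omega\}}\Xi_t^{\mathsf T}\big]\big\|\lesssim(MT)^{1/3}(\mathbb E|e_t|^2)^{1/2}.\tag{14}$$

By Lemma 8, the time average of the right side is $O(\iota)$.

From (12),

$$\mathbb E[(\xi_j+\eta_j)\xi_j^{\mathsf T}]=\Sigma+\sum_{t=j}^{j+T}\mathbb E[(e_t-y_t)\xi_j^{\mathsf T}].$$

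Average over $j$. The left side contributes $O(\iota)$ by (13). The terms with $t=j$ contribute $O(T^{-1/2})$, and the remaining terms in $e_t$ contribute $O(\iota)$ by (14). Hence every limit point of the time averages of $\mathbb E[y_t\Xi_t^{\mathsf T}]$ is $\Sigma+O(\iota)$.

Put $H_t=\nabla^2C(L_t^*;g_t)$ and $v_t=-H_tD_t\Xi_t/T$. The input $\omega_t$ is independent of $(y_t,\Xi_t)$. Using (14) again, every limit point of the time averages of $\mathbb E[v_t\cdot(e_t-D_ty_t)]$ equals

$$(2\kappa+O(\iota))/T.\tag{15}$$

Since $\mathcal B_t(l)\gtrsim|l|^2$, only $|l|\lesssim|v|$ matters in $\sup_l\{v\cdot l-\mathcal B_t(l)\}$, and this supremum is $O(|v|^2)$. Taylor expansion therefore gives, for all feasible $l$ and all $v$,

$$\mathcal B_t(l)\ge v\cdot l-\tfrac12v^{\mathsf T}H_t^{-1}v-|v|^2\vartheta(|v|),$$

where $\vartheta$ is bounded and tends to zero at zero. At $v=v_t$, the quadratic term has mean $\kappa/T$. The remainder has mean $o(1/T)$ by the fourth-moment bound. Together with (9) and (15), this gives $\varepsilon\ge(\kappa-o(1))/T$. ∎

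## Appendix C: Proof of Theorem 4

Replace $h_t,\eta_t,a_t$ by their orthogonal projections onto $V$. Relations (10) and (11) remain valid. For a positive multiple $k$ of $Q$, write

$$h_{t+k}=h_t+X_t+R_t,\qquad X_t=\sum_{j=t}^{t+k-1}\xi_j,\qquad R_t=\sum_{j=t}^{t+k-1}(\eta_j+a_j).$$

The vector $X_t$ is independent of $m_t$, and its law does not depend on $t$. For $w\in V$, we have $\mathbb E(w\cdot X_t)^2\asymp k|w|^2$ and $\mathbb E(w\cdot X_t)^4\lesssim k^2|w|^4$. By Hölder's inequality, there is an instance constant $c_1>0$ such that

$$\mathbb E|w\cdot X_t|\ge16\nu c_1\sqrt k\,|w|.\tag{16}$$

**Lemma 11.** *Suppose $\overline{\mathbb E}|R_t|\le\varrho$, where $0<\varrho\le c_1\sqrt k$. Let $J$ be the least number of closed balls of radius $8\varrho$ whose union contains $X_t$ with probability at least $1/2$. Then*

$$M\gtrsim J\,(k\varepsilon)^{-\nu/2}.$$

*Proof:*

*Step 1: Grouping the states.* Consider the states that have positive probability at time $t$. Call $m$ *good* if $\mathbb E[|R_t|\mid m_t=m]\le2\varrho$. Let $\bar p_t$ be the total probability of the good states. By Markov's inequality, the time averages of $\bar p_t$ have lower limit at least $1/2$.

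Given a good state $m$, with probability at least $1/2$ both $|R_t|\le8\varrho$ and $|X_t|\le K\sqrt k$ hold. On this event, $X_t$ is within $8\varrho$ of $h_{t+k}-h_t(m)$. By the definition of $J$, at least $J$ values of $h_{t+k}$ lie within $(K+8c_1)\sqrt k$ of $h_t(m)$.

Tile $V$ by cubes of diameter $c_1\sqrt k$. Group the good states into classes according to the cube containing $h_t(m)$. Each of the at most $M$ values of $h_{t+k}$ is within the above distance of only $O(1)$ cubes. There are thus $O(M/J)$ good classes. Let every other state form its own class.

*Step 2: A potential.* Let $\mathbb U$ be the uniform law on the unit ball of $V$. We use the maximal correlation functional, familiar from optimal transport (see [14]):

$$\Phi_t=\max\mathbb E[h_t(m_t)\cdot Y].$$

The maximum is over all couplings of $m_t$ with $Y\sim\mathbb U$, and it exists by compactness. Note that $|\Phi_t|\lesssim T$.

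Fix an optimal coupling and a class $\mathcal A$ of probability $p$. Let $\mathbb U_{\mathcal A}$ be the law of $Y$ given $m_t\in\mathcal A$. Let $\bar Y$ be its mean and put $\sigma=\mathbb E[|Y-\bar Y|\mid\mathcal A]$. We have $\mathbb U_{\mathcal A}\le\mathbb U/p$, and at least half its mass lies within $2\sigma$ of $\bar Y$. Hence

$$(2\sigma)^\nu\ge p/2.\tag{17}$$

*Step 3: A new coupling.* Suppose $\mathcal A$ is good. Choose a coordinate $i$ with $\mathbb E[|Y_i-\bar Y_i|\mid\mathcal A]\ge\sigma/\nu$. Let $\psi(y)$ be $\frac12\operatorname{sgn}(y_i-\bar Y_i)$ minus its mean under $\mathbb U_{\mathcal A}$, and set

$$w=\int(y-\bar Y)\psi(y)\,d\mathbb U_{\mathcal A}(y).$$

Then $|\psi|\le1$ and $\sigma/(2\nu)\le|w|\le\sigma$. Let $\chi$ be $\frac12\operatorname{sgn}(w\cdot X_t)$ minus its mean. Then $|\chi|\le1$, and by (16),

$$\mathbb E[\chi\,w\cdot X_t]=\tfrac12\mathbb E|w\cdot X_t|\ge4c_1\sqrt k\,\sigma.$$

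For a class that is not good, put $\chi=\psi=0$.

Given the trajectory of the system, with $m_t\in\mathcal A$, draw $Y'$ from the probability law $(1+\chi\psi)\,\mathbb U_{\mathcal A}$. Given $\mathcal A$, the variable $\chi$ has mean zero and is independent of $m_t$. Thus $Y'$ has conditional law $\mathbb U_{\mathcal A}$, and so $Y'\sim\mathbb U$.

In a good class, the mean of $Y'$ given the trajectory is $\bar Y+\chi w$. Therefore

$$\mathbb E[h_{t+k}\cdot Y'|\mathcal A]\ge\mathbb E[h_t|\mathcal A]\cdot\bar Y-\big|\mathbb E[R_t|\mathcal A]\big|+4c_1\sqrt k\,\sigma-2\varrho\sigma .$$

Since $h_t$ lies in a single cube on $\mathcal A$,

$$\mathbb E[h_t\cdot Y|\mathcal A]\le\mathbb E[h_t|\mathcal A]\cdot\bar Y+c_1\sqrt k\,\sigma .$$

The gain in a good class is thus at least $c_1\sqrt k\,\sigma-|\mathbb E[R_t|\mathcal A]|$. In any other class, $h_t$ is constant and the gain is at least $-|\mathbb E[R_t|\mathcal A]|$.

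*Step 4: Summation.* The terms $\eta_j$ have mean zero given $m_t$. Sum over the classes, using (17) and the convexity of $p^{1+1/\nu}$ over the $O(M/J)$ good classes. This gives

$$\Phi_{t+k}-\Phi_t\ge c\sqrt k\,(J/M)^{1/\nu}\,\bar p_t^{\,1+1/\nu}-\sum_{j=t}^{t+k-1}\mathbb E|a_j|.$$

Average over $t$. The left side tends to zero, so Jensen's inequality and (11) yield $\sqrt k\,(J/M)^{1/\nu}\lesssim k\sqrt\varepsilon$. ∎

We now prove the theorem. Put $\delta=\sqrt{T\varepsilon}$. If $\delta$ exceeds a small instance constant, then $\varepsilon\gtrsim1/T$ and both claims hold. Assume therefore that $\delta$ is small.

Lemma 9 gives $\delta^{-2}\lesssim T$. For $k\le\delta^{-2}$, orthogonality of the $\eta_j$ and (11) give

$$\overline{\mathbb E}|R_t|\lesssim\sqrt k\,\delta+k\sqrt\varepsilon\lesssim\sqrt k\,\delta.$$

Lemma 11 thus applies with $\varrho=K_1\sqrt k\,\delta$, for an instance constant $K_1$. Taking $k=Q$ and $J\ge1$ gives $\varepsilon\gtrsim M^{-2/\nu}$. Together with $\varepsilon\gtrsim T^{-2}$, this proves the first claim.

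Now suppose the instance has type $\gamma$. As in Littlewood–Offord theory [15], arithmetic separation limits the concentration of $X_t$. Let $k$ be the largest multiple of $Q$ with

$$k\le(c_2/\delta)^{2/(1+\gamma)},$$

where $c_2\le1$ is a small constant. For small $\delta$, we have $k\asymp\delta^{-2/(1+\gamma)}$, $k\le\delta^{-2}$ and $\varrho\le K_1c_2k^{-\gamma/2}$.

Up to a deterministic shift, $X_t=AZ$, where $Z$ is a sum of $k/Q$ independent copies of a bounded vector in $\mathbb Z^r$. The differences of that vector's values generate $\mathbb Z^r$. Its characteristic function therefore has modulus at most $e^{-c|v|^2}$ for $v\in[-\pi,\pi]^r$. Fourier inversion gives

$$\max_zP(Z=z)\lesssim k^{-r/2}.$$

With probability at least $3/4$, we have $|Z-\mathbb EZ|\le K\sqrt k$. By Definition 2, distinct values of $Z$ in this range give values of $X_t$ at distance $\gtrsim k^{-\gamma/2}$. For small $c_2$, a ball of radius $8\varrho$ contains at most one of them. The $J$ balls must cover such values of total probability at least $1/4$. Hence $J\gtrsim k^{r/2}$.

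Lemma 11 now gives $M^{2/\nu}\gtrsim k^{\gamma_0}/\varepsilon$, that is,

$$M^{2/\nu}/T\gtrsim(T\varepsilon)^{-1-\gamma_0/(1+\gamma)}.$$

Rearranging, and using $\varepsilon\gtrsim T^{-2}$, proves the second claim. ∎

## Appendix D: Proof of Theorem 6

**Lemma 12.** *For every $\delta\in(0,1]$, there is a $(q,\delta)$-quantizer with $q\lesssim1/\delta$. For an instance of type $\gamma$ with rational probabilities, there is one with $q\lesssim\delta^{-\gamma/(1+\gamma)}$. The constants in (3) do not depend on $\delta$.*

*Proof:* For the first claim, take $q=\lceil1/\delta\rceil$, $B=I$ and $\zeta_t=[\xi_t]_q$.

For the second, we use the transference theorem [18, Ch. XI]. It states that if a norm on $\mathbb R^r$ is at least 1 on all nonzero integer vectors, then every point of $\mathbb R^r$ is within $K_r$ of $\mathbb Z^r$ in the dual norm. The constant $K_r$ depends only on $r$.

Put $H=\delta^{-1/(1+\gamma)}$. With $c$ from Definition 2, the norm $\max\{|z|/H,\ H^\gamma|Az|/c\}$ satisfies the hypothesis. Its dual unit ball is the convex hull of

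$$\{v:|v|\le1/H\}\quad\text{and}\quad\{A^{\mathsf T}v:|v|\le H^\gamma/c\}.$$

Apply the theorem to each row of $qA$. We obtain an integer matrix

$$\hat A=(qI+E)A+E',\qquad\|E\|\lesssim H^\gamma,\quad\|E'\|\lesssim1/H,$$

with constants independent of $q$. Choose $q=\lceil KH^\gamma\rceil$, with $K$ large enough that $\|E\|\le q/2$.

Let $n_0$ be a common denominator of the probabilities. Then $n_0\xi_t\in\Gamma$, so $n_0\xi_t=Az_t$ for a bounded integer vector $z_t$. Its mean is rational and lies in the kernel of $A$, so it is zero. Set

$$\zeta_t=\hat Az_t/q,\qquad B=(I+E/q)^{-1}/n_0.$$

Then $\zeta_t$ is bounded and centered, and $\|B\|\le2$. Finally, $B\zeta_t-\xi_t=BE'z_t/q$ has norm $O(H^{-1-\gamma})=O(\delta)$. ∎

**Lemma 13.** *There is an instance constant $c_3>0$ such that, for $200K_0\le W\le c_3T$, the sliding policy is feasible, uses at most $(3qW)^\nu$ states, and has excess $\lesssim\delta^2/T+W^{-2}$.*

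*Proof:*

*Step 1: The counter.* Consider one coordinate $\rho$, and put $l=W-|\rho|$. Then

$$1/l-1/W\le|\Psi'(\rho)|\le1/l,\qquad\Psi''(\rho)\le2/l^2.$$

We claim that $l\ge100K_0$ at all times. While this holds, a step of (4) has size at most $5K_0$. The claim is therefore preserved when $l\ge105K_0$. When $100K_0\le l<105K_0$, the inward drift is at least

$$400K_0^2\Big(\frac1{105K_0}-\frac1{200K_0}\Big)>K_0.$$

This exceeds the combined effect of $\zeta_t$ and rounding, so the step is inward. The claim follows, and with it the state count.

Along a step, $\Psi''\le8/l^2$. By Taylor's theorem, the conditional mean increment of $\Psi$ is at most

$$-400K_0^2\Psi'^2+100K_0^2/l^2\le-200K_0^2\Psi'^2+200K_0^2/W^2.$$

Since $\Psi$ is bounded on the reachable states, averaging gives, in each coordinate,

$$\overline{\mathbb E}\,\Psi'(\rho_t)^2\le W^{-2}.\tag{18}$$

*Step 2: Feasibility.* We have $|\hat\tau_{n,t}-T/2|\lesssim W$. For small $c_3$, it follows that $\hat\tau_{n,t}\in[T/4,3T/4]$, so the kernel in (5) is supported inside the window.

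The kernel $\Lambda$ is the convolution of two uniform densities on intervals of length $T_1$, and $Q$ divides $T_1$. Hence $\sum_{i\in\mathbb Z}\Lambda(v+iQ)=1/Q$ for every real $v$. Summing (5) over $\tau$ gives $U_t=U_t^*$.

The kernel is $T_1^{-2}$-Lipschitz. Comparing each $\Lambda(\tau-\hat\tau_{n,j-\tau})$ with $\Lambda(\tau-T/2)$ gives

$$x_{n,j}\le(\max\tilde\mu)\,(1+O(W/T)).$$

By (A2), this is at most $S$ for small $c_3$. Also, $x_{n,j}=0$ whenever $x^*_{n,j}=0$. By Lemma 8, it remains to bound $\overline{\mathbb E}|y_j|^2$.

*Step 3: The cost.* Fix a user $n$. Put $p_t=t+\hat\tau_{n,t}$ and $w_t=\xi_t-B(\rho_{t+1}-\rho_t)$. By (5),

$$U^*_{n,t}=\bar x_n(p_{t+1}-p_t)+w_{n,t}.$$

For $j\ge T$, with sums over $j-T\le t<j$, we obtain

$$x_{n,j}=x^*_{n,j}\sum_t(p_{t+1}-p_t)\Lambda(j-p_t)+\frac{x^*_{n,j}}{\bar x_n}\sum_tw_{n,t}\Lambda(j-p_t).\tag{19}$$

The increments of $p_t$ are bounded. Each term of the first sum therefore differs from the oriented integral $\int_{p_t}^{p_{t+1}}\Lambda(j-p)\,dp$ by $O(T^{-2})$. Since $p_{j-T}\le j-T/4$ and $p_j\ge j+T/4$, these integrals add up to 1. The first sum is thus $1+O(1/T)$.

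Split $w_t$ into its predictable part $400K_0^2B\Psi'(\rho_t)$ and a martingale difference. By (18), the predictable part has average mean square $O(W^{-2})$. The rounding $[v]_q$ has variance at most $|v|/q\le|v|$. By (3) and (18), the martingale difference has average mean square $O(\delta^2+1/W)$.

The weights $\Lambda(j-p_t)$ are $\mathcal F_t$-measurable and $O(1/T)$. In the second sum of (19), use orthogonality for the martingale part and Cauchy–Schwarz for the predictable part. Since $W\le c_3T$,

$$\overline{\mathbb E}|y_j|^2\lesssim\frac1{T^2}+\frac{\delta^2+1/W}{T}+\frac1{W^2}\lesssim\frac{\delta^2}T+\frac1{W^2}.\qquad∎$$

We now prove the theorem. In both of its cases, Lemma 12 provides quantizers with $q\lesssim\delta^{1-1/\theta}$. For a large constant $K$, set

$$\delta^2=K\max\big\{(T/M^{2/\nu})^\theta,\ 1/T\big\}.$$

If $\delta\le1$, take $W=\lceil\sqrt T/\delta\rceil$. Then $200K_0\le W\le c_3T$. Also $(3qW)^2\lesssim T\delta^{-2/\theta}$, so $(3qW)^\nu\le M$ when $K$ is large. Lemma 13 gives excess $\lesssim\delta^2/T\lesssim G_\theta(T,M)$.

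If $\delta>1$, then $G_\theta(T,M)\asymp1/T$. Use policy (2) with window $T'=Q\lfloor T/Q\rfloor$. It has $e_t=0$, and $x_{n,t}=0$ whenever $x_{n,t}^*=0$. For $t\ge T'$, the vector $x_t$ is an average of $T'$ independent bounded vectors and has mean $x_t^*$. Lemma 8 gives excess $O(1/T)$. ∎
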